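# WHEN A FEW POTENTIALS ARE ENOUGH: A POISSON LAW FOR POTENTIAL-BASED ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient of one potential cannot reproduce a typical attention response unless all but one of the output directions are corrected independently. We ask how much each potential contributes when a nonzero error is acceptable. For Gaussian keys and any value bank not dominated by a few entries, we determine the asymptotically exact error of the best readout with a given number of potentials and correction directions. The potentials have unrestricted complexity and their output matrices are learned. The error is the spectrum of the value residual weighted by Poisson tail probabilities. Consequently, the number of potentials needed for a given relative error depends on the variance of the attention logits and stays bounded as the dimension and context length grow. At the standard logit scale, five potentials reduce the affine error below one percent. For isotropic values, a readout without potentials must correct 99 percent of its output directions to do the same. For these values, cyclic shifts of the coordinates are asymptotically as accurate as any learned output matrices.

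## 1 INTRODUCTION

Deriving an attention update from a scalar function makes it easier to analyze (Hoover et al., 2023; Santos et al., 2025), but the associated constraints can reduce accuracy (Tomihari & Karakida, 2025). Anonymous (2026) formulates this tension as a representation problem. A fixed attention response must be recovered from its key mean by an affine map, one linearly transformed gradient, and free corrections in a few output directions. For generic keys, the potential saves at most one correction direction, however complex it is.

That conclusion concerns zero error. The accompanying error bounds differ by a geometric constant whose size is not estimated, so they do not say how much of the response a potential captures. This leaves a basic question open: at a prescribed accuracy, how many correction directions is a potential worth? If the answer were still one, an accurate readout would need about as many potentials as outputs.

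A quadratic example suggests a different answer. Suppose the third output should equal $s_1s_2$. The gradient of $s_1s_2s_3$ supplies this term, together with unwanted terms in the first two outputs. If $\Lambda=\operatorname{diag}(1,\dots,d)$, multiplication by $(\Lambda-I)(\Lambda-2I)/2$ removes both. The same argument applies to every quadratic monomial. Three potentials with output matrices $I,\Lambda,\Lambda^2$ therefore reproduce every quadratic map in every dimension.

We show that this mechanism determines the optimal error for attention with Gaussian keys. Let $d$ be the key dimension and $\lambda$ the logit variance. Without potentials, the error is proportional to the tail of the residual spectrum beyond the corrected directions. With two or more potentials, it is an average of such tails, in which each potential advances the starting index by an independent exponential variable of mean $d/\lambda$. At finite accuracy, a potential is thus worth a number of directions proportional to $d$. The same theorem evaluates the error floor of the original single-potential class.

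The lower bound holds simultaneously over all potentials and output matrices, including those chosen after seeing the keys. The matching construction has condition numbers and relative branch sizes that are independent of the dimension.

## 2 RELATED WORK

The closest work is Anonymous (2026), from which we take the mean coordinates, the value residual, the correction branch, and the use of the affine branch to enforce convexity. That paper treats one potential and arbitrary generic keys. We assume random keys and obtain the leading constant for any fixed number of potentials. Gradient networks (Richter-Powell et al., 2021; Chaudhari et al., 2024) address the complementary problem of approximating a map that is already a gradient.

Hayase et al. (2025) and Hayase & Karakida (2026) prove that random softmax attention has the limiting spectrum of a linear model plus Gaussian noise. Their noise variance, $e^\lambda-1-\lambda$ in our notation, reappears below as the weight for readouts without potentials. A spectral equivalence does not retain the derivative relations that a potential exploits. Expansions in spherical harmonics give approximation limits for random features (Ghorbani et al., 2021) and low-rank attention heads (Amsel et al., 2024), and we also argue one degree at a time.

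Our construction extends an idea of Carlier et al. (2010), who obtain triangular transport maps as limits of increasingly anisotropic gradient maps. The algebraic lower bound uses the complex of Buchsbaum & Rim (1964). Counting sign patterns to bound nonlinear approximation goes back to Warren (1968), and Maiorov (1999) applied it to sums of ridge functions.

## 3 THEORY

### 3.1 READOUTS WITH SEVERAL POTENTIALS

Let $K\in\mathbb R^{n\times d}$ have rows $k_i^\top$, and let $W\in\mathbb R^{n\times r}$, $r\le d$, contain the observed values. A query $\theta$ produces weights $p=\operatorname{softmax}(K\theta)$ and key mean $s=K^\top p$. If the keys affinely span $\mathbb R^d$, each interior point $s$ of their convex hull comes from exactly one query. Write $\widetilde p(s)$ for its weights. The response and the value residual are

$$a(s)=W^\top\widetilde p(s),\qquad R=(I-P_X)W,$$

where $P_X$ projects onto the column space of $X=[\mathbf 1,K]$.

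We consider readouts with $H$ potentials and $k$ correction directions:

$$\widehat a(s)=Ls+b+\sum_{h=1}^H T_h\nabla\phi_h(s)+Uz(s).\tag{1}$$

Each $T_h\in\mathbb R^{r\times d}$ has full row rank, each $\phi_h$ is convex and $C^1$ on $\mathbb R^d$, $U\in\mathbb R^{r\times k}$ has orthonormal columns, and $z$ is smooth. Separate output matrices are essential, since potentials that share one can be merged. Let $\mu$ be the uniform law on a closed ball $\mathcal D$ in the interior of the key hull, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Define

$$\mathcal E^\star_{H,k}=\inf\|\widehat a-a\|_\mu^2,$$

where the infimum is over all of (1). Thus $\mathcal E^\star_{0,0}$ is the affine error, and $\mathcal E^\star_{1,k}$ is the quantity studied by Anonymous (2026).

Constructions may use nonconvex polynomial potentials. Multiply such a potential by a smooth compactly supported cutoff equal to one near $\mathcal D$, and add a large multiple of $\|s\|^2$. The result is convex, and $L$ cancels the added gradient. Our lower bounds use neither convexity nor the rank conditions.

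### 3.2 POLYNOMIAL RESPONSES

We first count the polynomial maps that $H$ potentials can reproduce. Let $\mathcal P_j$ be the space of homogeneous polynomials of degree $j$ in $d$ variables. For $H\ge1$ and $1\le m\le d$, set

$$c_j(m)=\sum_{l=1}^m\#\{\text{monomials of degree }j\text{ that involve at least }H\text{ of }s_1,\dots,s_{l-1}\}.\tag{2}$$

**Theorem 1.** *For all $T_1,\dots,T_H\in\mathbb R^{m\times d}$ and $j\ge0$, the subspace $\sum_hT_h\nabla\mathcal P_{j+1}$ has codimension at least $c_j(m)$ in $\mathcal P_j^m$. Equality holds in every degree if $T_h=[\Omega^{h-1},0]$, where $\Omega\in\mathbb R^{m\times m}$ has distinct complex eigenvalues. In particular, fixed output matrices can reproduce all polynomial maps of degree at most $j$ if and only if $H\ge\min\{j+1,m\}$.*

The cyclic shift of the coordinates has distinct eigenvalues. Every polynomial map of degree less than $H$ is therefore a sum of $H$ cyclically shifted gradients. Hence, for any keys and values, $\mathcal E^\star_{H,0}$ is at most the error of the best polynomial of degree $H-1$.

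The equality case is the interpolation argument from the introduction. The inequality says that no choice of output matrices reproduces a larger space in any degree. Appendix A proves both statements.

### 3.3 THE OPTIMAL ERROR

We now let $d\to\infty$, with $n$ and $0\le k\le r\le d$ depending on $d$. The keys are independent $N(0,I_d)$ vectors, and $\mathcal D=\{\|s\|^2\le\lambda\}$ for a fixed $\lambda>0$. Under this law the logits are asymptotically $N(0,\lambda)$ (Appendix B). The usual $1/\sqrt d$ scaling of queries with unit-variance entries corresponds to $\lambda=1$.

The values have the form $W=\mathbf 1b_0^\top+KL_0^\top+W_0$. The affine part is arbitrary. The matrix $W_0\ne0$ is deterministic, and its rows $w_i^\top$ satisfy

$$\sum_iw_i=0,\qquad \frac{\max_i\|w_i\|^2}{\|W_0\|_F^2}=o\!\left(\frac1{d\log^2d}\right).\tag{3}$$

For rows of comparable size, the second condition means $n\gg d\log^2d$. Nothing is assumed about the spectrum of $W_0$. By conditioning, the results also cover a random $W_0$ that is independent of the keys and satisfies (3) in probability.

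Define

$$\gamma_j(x)=\Pr[\operatorname{Bin}(j,x)\ge H],\qquad \omega_H(x)=\sum_{j\ge2}\frac{\lambda^j}{j!}\gamma_j(x),\qquad 0\le x\le1.$$

Poisson thinning gives

$$\omega_H(x)=\begin{cases}e^\lambda-1-\lambda,&H=0,\\ e^\lambda(1-e^{-\lambda x})-\lambda x,&H=1,\\ e^\lambda\Pr[\operatorname{Poi}(\lambda x)\ge H],&H\ge2.\end{cases}\tag{4}$$

**Theorem 2.** *Fix $H\ge0$ and $\lambda>0$. Under the assumptions above, $\mathcal D$ lies in the interior of the key hull with probability tending to one, and*

$$\mathcal E^\star_{H,k}=\frac1{n^2}\left[\sum_{l=k+1}^r\omega_H\!\left(\frac{l-k}d\right)\sigma_l(R)^2+o_P(1)\,\|R\|_F^2\right].\tag{5}$$

*Here $o_P(1)$ tends to zero in probability.*

For $H=1$, the earlier bounds place the error between an unestimated multiple of $\sum_{l\ge k+2}\sigma_l(R)^2$ and that sum itself. Theorem 2 identifies the scale $n^{-2}$ and the weight of each singular value.

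For $H\ge2$, let $G_H$ be a sum of $H$ independent exponential variables of mean one. Since $\Pr[\operatorname{Poi}(\lambda x)\ge H]=\Pr[G_H\le\lambda x]$, the sum in (5) equals

$$e^\lambda\;\mathbb E_{G_H}\sum_{l\,\ge\,k+(d/\lambda)G_H}\sigma_l(R)^2.\tag{6}$$

This is the sense in which each potential is worth $d/\lambda$ correction directions.

The proof has three steps. First, the response is asymptotically a sum of harmonic polynomials, with energy proportional to $\lambda^j/j!$ in degree $j$. Within each output and degree, the expected energy is spread evenly.

Second, apply Theorem 1 to the leading $m$ singular directions, for every $m$. A random monomial of degree $j$ involves approximately $\operatorname{Bin}(j,x)$ of the first $xd$ variables, so (2) produces the weights $\gamma_j$.

Third, we show that adapting the output matrices to the keys gives no further gain. In each degree, the subspaces that they generate have metric entropy $O(d^2\log d)$. Under (3), the distance from the target to any one subspace concentrates strongly enough for a union bound. Appendices B and C carry out these steps, and Appendix D gives the matching construction.

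### 3.4 EFFECT OF OUTPUT CONDITIONING

At zero error, saving even one direction can require unbounded condition numbers (Anonymous, 2026, Theorem 2). Several potentials introduce another possible cost, because large branches might nearly cancel. At fixed accuracy, neither cost grows with the dimension.

We call the spectrum *flat* if $r=d$ and $d\,\sigma_1(W_0)^2/\|W_0\|_F^2\to1$. Independent standard Gaussian values with $n\gg d\log^2d$ satisfy this condition and (3) after centering.

**Theorem 3.** *Let $H\ge1$, under the assumptions of Theorem 2.*

*(i) For every $\epsilon>0$ there is $\chi=\chi(\epsilon,\lambda,H)$ with the following property. For all large $d$, with probability at least $1-\epsilon$, some readout has error at most $\mathcal E^\star_{H,k}+\epsilon\|R\|_F^2/n^2$ and, before convexification, has polynomial potentials satisfying*

$$\deg\phi_h\le\chi,\qquad \operatorname{cond}_2(T_h)\le\chi,\qquad \|T_h\nabla\phi_h\|_\mu\le\chi\|R\|_F/n.$$

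*(ii) If the spectrum is flat and $k=0$, then (5) remains true when $T_h$ is fixed to be the cyclic shift by $h-1$ coordinates.*

### 3.5 IMPLICATIONS FOR READOUT DESIGN

For $H\ge1$, the weight $\omega_H$ vanishes at zero. If $r=o(d)$, or more generally if the residual energy concentrates in $o(d)$ directions, one potential without corrections leaves a vanishing fraction of the affine error. The error floor is a substantial fraction only when the residual is spread over order $d$ directions.

The weights increase with $l$ while the singular values decrease. Chebyshev's sum inequality therefore shows that the flat spectrum is the hardest case at $k=0$. For that spectrum and $H\ge2$, integration of (4) gives

$$\frac{\mathcal E^\star_{H,0}}{\mathcal E^\star_{0,0}}\longrightarrow\frac{e^\lambda}{e^\lambda-1-\lambda}\cdot\frac{\mathbb E(\operatorname{Poi}(\lambda)-H)_+}{\lambda}.\tag{7}$$

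Consider the least $H$ that makes this limit at most $\epsilon\in(0,1)$. It is asymptotic to $(1-\epsilon)\lambda$ as $\lambda\to\infty$, and to $\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.

## 4 WORKED EXAMPLES

Table 1 evaluates the limiting error for a flat spectrum. By Theorem 3, cyclic shifts attain every entry.

Table 1: Limit of $\mathcal E^\star_{H,0}/\mathcal E^\star_{0,0}$ for a flat spectrum. The entries are evaluations of (5), not simulations.

| Logit variance | $H=1$ | $H=2$ | $H=3$ | $H=4$ | $H=5$ | $H=8$ |
|---|---|---|---|---|---|---|
| $\lambda=1$ | 0.696 | 0.392 | 0.088 | 0.016 | 0.0026 | $4.7\times10^{-6}$ |
| $\lambda=4$ | 0.790 | 0.581 | 0.371 | 0.215 | 0.113 | 0.0093 |

Anonymous (2026) compares finite models at a tolerance of one percent of the affine error. Take this tolerance and $\lambda=1$. If a fraction $x$ of the directions is left uncorrected, the limiting relative error is $\int_0^x\omega_H/(e-2)$. A readout without potentials then needs $k\approx0.99d$, and a readout with one potential needs $k\approx0.91d$. Without corrections, five potentials suffice and four do not, whatever their complexity and output matrices.

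## 5 CONCLUSION

For Gaussian keys, the optimal error of a potential-based readout is an explicit function of the residual spectrum and the logit variance. A potential saves at most one correction direction at zero error, yet a bounded number of potentials achieves any fixed relative accuracy.

The law assumes zero attention bias and fixed logit variance. Its remainder is additive, so it does not resolve errors that are a vanishing fraction of the affine error. We make no claim about evaluation cost, and a sum of transformed gradients need not decrease a common energy. Learned keys and logit variances that grow with the dimension remain open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It has not been independently refereed.

## A PROOF OF THEOREM 1

Ranks are unchanged by extension of scalars, so we work over $\mathbb C$.

**The equality case.** Write $\Omega=S\Lambda S^{-1}$ with $\Lambda=\operatorname{diag}(t_1,\dots,t_m)$ and distinct $t_l$. The substitution $x=\operatorname{diag}(S^\top,I)s$ gives $[\Omega^{h-1},0]\nabla_s=S[\Lambda^{h-1},0]\nabla_x$. We may therefore assume $\Omega=\Lambda$.

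For a multi-index $\nu$ of degree $j+1$, the potentials $\phi_h=b_hs^\nu$ produce

$$\sum_{l\le m,\ \nu_l>0}\nu_l\,\pi(t_l)\,e_ls^{\nu-e_l},\qquad \pi(t)=\sum_{h=1}^Hb_ht^{h-1}.$$

The sets $\{e_ls^{\nu-e_l}:l\le m,\ \nu_l>0\}$ partition the monomial basis of $\mathcal P_j^m$. By polynomial interpolation, a block of size $q$ contributes $(q-H)_+$ to the codimension. This is the number of indices $l$ in the block that are preceded by at least $H$ others. Summing over $\nu$, and associating the monomial $s^{\nu-e_l}$ with each such $l$, gives (2).

**The lower bound.** If $m\le H$, then $c_j(m)=0$, so assume $m>H$. The pairing $(f,g)\mapsto f(\partial)g$ on forms of equal degree is nondegenerate. Under this pairing, $Q\in\mathcal P_j^m$ annihilates $\sum_hT_h\nabla\mathcal P_{j+1}$ exactly when $A_T(\xi)Q(\xi)=0$. Here $A_T$ is the $H\times m$ matrix of linear forms with rows $(T_h\xi)^\top$. The codimension is thus the dimension of the kernel of $A_T$ on $\mathcal P_j^m$.

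Call $T$ *regular* if the maximal minors of $A_T$ vanish on a subset of $\mathbb C^d$ of codimension $m-H+1$, the largest possible value. Put $\mathcal R=\mathbb C[\xi_1,\dots,\xi_d]$. For regular $T$, the Buchsbaum–Rim complex

$$0\to F_{m-H-1}\to\dots\to F_0\to\mathcal R(-1)^m\xrightarrow{A_T}\mathcal R^H,\qquad F_i=\mathcal R(-H-1-i)^{\binom m{H+1+i}\binom{H-1+i}i},$$

is an exact sequence of graded modules (Eisenbud, 1995, Theorem A2.10). Its terms do not depend on $T$. Hence all regular $T$ have the same kernel dimension in each degree.

For $T_h=[\Lambda^{h-1},0]$, the minor on a column set $I$ is a nonzero Vandermonde determinant times $\prod_{l\in I}\xi_l$. These minors vanish together exactly when at most $H-1$ of $\xi_1,\dots,\xi_m$ are nonzero. This choice is therefore regular, and the common kernel dimension is $c_j(m)$.

Regularity is a Zariski-open condition, by upper semicontinuity of fiber dimension in a projective family. The kernel dimension in degree $j$ attains its minimum on another nonempty Zariski-open set. The two sets intersect, so the minimum is $c_j(m)$.

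Finally, (2) vanishes exactly when $j<H$ or $m\le H$. ∎

## B HARMONIC EXPANSION OF THE RESPONSE

### B.1 NORMALIZATION

The affine branch absorbs the affine part of $W$. After scaling and rotating the outputs, we assume

$$W=W_0,\qquad \|W\|_F=1,\qquad W^\top W=\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2),\qquad \sigma_1\ge\dots\ge\sigma_r\ge0.$$

Condition (3) implies $d/n\to0$. The matrix $\mathbb EP_X$ commutes with permutations, fixes $\mathbf 1$, and has trace $d+1$. It therefore acts as $d/(n-1)$ on $\mathbf 1^\perp$. Since $R^\top R\preceq W^\top W$,

$$\mathbb E\sum_l|\sigma_l^2-\sigma_l(R)^2|=\mathbb E\|P_XW\|_F^2=\frac d{n-1}\to0.$$

Formula (5) is thus equivalent to $n^2\mathcal E^\star_{H,k}=\Phi+o_P(1)$, where

$$\Phi=\sum_{j\ge2}\frac{\lambda^j}{j!}\Phi_j,\qquad \Phi_j=\sum_{l>k}\gamma_j\!\left(\frac{l-k}d\right)\sigma_l^2\in[0,1].$$

Below, $\rho=\sqrt\lambda$, $g\sim N(0,1)$, and $\tau_J=\sum_{j>J}\lambda^j/j!$. Degrees are fixed as $d\to\infty$, and all statements are for sufficiently large $d$.

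### B.2 ATTENTION WEIGHTS IN MEAN COORDINATES

**Lemma 4.** *Let $f_i(s)=\exp(k_i^\top s-\|s\|^2/2)$. There is an event $\mathcal A$, invariant under permutations of the keys and of probability tending to one, on which $\mathcal D$ lies in the interior of the key hull. Moreover, $\mathbb E[1_{\mathcal A}\|n\widetilde p_1-f_1\|_\mu^2]\to0$.*

*Proof.* We use uniform control of half-spaces, as in the small-ball method of Koltchinskii & Mendelson (2015). Intersections of two closed half-spaces form a class of VC dimension $O(d)$. The largest difference between their empirical and Gaussian measures has expectation $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). Let $\mathcal A$ be the event that this difference is at most $\delta_d=(d/n)^{1/4}$ and that the keys affinely span. Then $\Pr[\mathcal A]\to1$.

For $s\in\mathcal D$, put $\bar k_i=(1,k_i)$, $\bar s=(1,s)$, and

$$F(\xi)=\frac1n\sum_ie^{\bar k_i^\top\xi}-\bar s^\top\xi,\qquad \xi\in\mathbb R^{d+1}.$$

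If $F$ has a minimizer $\xi^*$, the positive weights $e^{\bar k_i^\top\xi^*}/n$ sum to one and have key mean $s$. Then $s$ is interior and these weights equal $\widetilde p_i(s)$. Every estimate below is uniform in $s$.

**Existence.** Let $c=1/(2+2\rho)$, and let $v=(v_0,v')$ be a unit vector. If $\bar s^\top v\le-c$, then $F(tv)\ge ct$ for $t>0$.

Otherwise $v_0>-c-\rho\|v'\|$. We claim that every key with $k_i^\top v'\ge(\rho+2)\|v'\|$ satisfies $\bar k_i^\top v\ge c$. This is immediate if $\|v'\|\ge c$. If $\|v'\|<c$, then $v_0>-1/2$ and $|v_0|>\sqrt3/2$, so $v_0>c$. On $\mathcal A$ it follows that

$$F(tv)\ge\tfrac12\Pr[g\ge\rho+2]\,e^{ct}-t\sqrt{1+\lambda}.$$

Choose $B=B(\lambda)\ge\rho+\lambda$ so that both lower bounds exceed $F(0)=1$ at $t=B$. By convexity, $\xi^*$ exists on $\mathcal A$ and $\|\xi^*\|<B$.

**Convergence in probability.** Let $\|\xi\|\le B$, and choose the sign of a unit vector $v$ so that $v_0\ge0$. Since $v_0+\|v'\|\ge1$, the set $\{\bar k^\top v\ge1,\ \bar k^\top\xi\ge-3B\}$ has Gaussian measure at least $\Pr[g\ge1]-\Pr[g<-2]>0.13$. Hence $\nabla^2F(\xi)\succeq0.1e^{-3B}I$ on $\mathcal A$.

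The point $\xi^0=(-\|s\|^2/2,s)$ lies in this ball. The gradient $\nabla F(\xi^0)=n^{-1}\sum_i(\bar k_if_i-\bar s)$ is an average of independent centered vectors, so

$$\mathbb E\|\nabla F(\xi^0)\|^2\le e^\lambda(1+d+4\lambda)/n.$$

Strong convexity gives $\mathbb E[1_{\mathcal A}\|\Delta\|^2]=O(d/n)$ for $\Delta=\xi^*-\xi^0$. On $\mathcal A$, Chebyshev's inequality for the Gaussian measure bounds the fraction of keys with $|\bar k_i^\top\Delta|\ge\epsilon$ by $\|\Delta\|^2/\epsilon^2+2\delta_d$. By exchangeability, $\Pr[\mathcal A,\ |\bar k_1^\top\Delta|\ge\epsilon]\to0$. Since $n\widetilde p_1=f_1e^{\bar k_1^\top\Delta}$ and $\mathbb Ef_1=1$, the variable $1_{\mathcal A}(n\widetilde p_1-f_1)$ tends to zero in probability.

**Uniform integrability.** Remove the first exponential term from $F$ to obtain $F^-$. Its minimizer $\xi^-$ over $\|\xi\|\le B$ is almost surely unique and is independent of $k_1$. On $\mathcal A$ we have $F(\xi^*)\le F(\xi^-)$ and $F^-(\xi^-)\le F^-(\xi^*)$. Adding these inequalities gives $n\widetilde p_1\le e^{\bar k_1^\top\xi^-}$. Therefore

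$$\mathbb E[1_{\mathcal A}(n\widetilde p_1)^4]\le e^{4B+8B^2},\qquad \mathbb Ef_1^4\le e^{6\lambda}.$$

The convergence thus holds in mean square, uniformly in $s$. Integrating over $\mu$ completes the proof. ∎

### B.3 DECOMPOSITION BY DEGREE

We use standard properties of spherical harmonics (Dai & Xu, 2013, Chapter 1). The spaces $\mathcal H_j\subset\mathcal P_j$ of harmonic polynomials are mutually orthogonal in $L^2(\mu)$ and irreducible under rotations. With $D_j=\dim\mathcal P_j$, their dimensions are $N_j=D_j-D_{j-2}=D_j(1-O(d^{-2}))$.

By irreducibility, $\mathcal H_j$ is isometric, after scaling, to the space of traceless symmetric tensors of order $j$. For a unit vector $u$, let $Z_j(u)\in\mathcal H_j$ correspond to the normalized projection of $u^{\otimes j}$ onto that space. This is the unit zonal harmonic with pole $u$.

The norm of the projection does not depend on $u$. Take $u=\mathbf 1/\sqrt d$ and project further onto the symmetric tensors that vanish at repeated indices. This shows that the squared norm is at least $d(d-1)\cdots(d-j+1)/d^j$. Consequently,

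$$Z_j(u)=A_ju^{\otimes j}\quad\text{for a linear map with }\|A_j\|_{\rm op}\le2.\tag{8}$$

Put $u_i=k_i/\|k_i\|$ and $\mathcal V_j=\mathbb R^r\otimes\mathcal H_j$, and define

$$Y_j=\sum_iw_i\otimes Z_j(u_i)\in\mathcal V_j,\qquad a_J=\sum_{j=1}^J\sqrt{\lambda^j/j!}\;Y_j.$$

For $j\ge1$, rotation invariance gives $Z_j(u_i)$ mean zero and covariance $I/N_j$. Hence $Y_j$ is centered and

$$\operatorname{Cov}(Y_j)=(W^\top W\otimes I)/N_j.\tag{9}$$

Let $\Sigma_j=\int Y_jY_j^\top d\mu\in\mathbb R^{r\times r}$. The inner products $\langle Z_j(u_i),Z_j(u_{i'})\rangle$ for $i<i'$ are centered and uncorrelated, with variance $1/N_j$. Thus $\mathbb E\|\Sigma_j-W^\top W\|_F^2\le2/N_j$, and in trace norm

$$\mathbb E\|\Sigma_j-W^\top W\|_*^2\le2d/N_j\to0\qquad(j\ge2).\tag{10}$$

**Lemma 5.** *For every $J\ge1$, $\limsup_d\mathbb E[1_{\mathcal A}\|na-a_J\|_\mu^2]\le2\tau_J$.*

*Proof.* Draw $s\sim\mu$ independently of the keys, and put $g_d=\sqrt d\,u_1^\top s/\|s\|$. Then

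$$Z_j(u_1)(s)=\sqrt{1+2j/d}\,(\|s\|/\rho)^jq_{d,j}(g_d),$$

where $q_{d,j}$ are the orthonormal polynomials for the law of $g_d$. The moments of $g_d$ converge to those of $g$. Hence $q_{d,j}$ converges coefficientwise to the normalized Hermite polynomial $h_j$.

Also $\|s\|\to\rho$ and $\|k_1\|/\sqrt d\to1$ in probability, while $f_1(s)$ and $Z_j(u_1)(s)$ have bounded fourth moments. The expansion $e^{\rho g-\lambda/2}=\sum_j\sqrt{\lambda^j/j!}\,h_j(g)$ and Lemma 4 now give

$$\limsup_d\mathbb E[1_{\mathcal A}\|\varepsilon_1\|_\mu^2]\le\tau_J,\qquad \varepsilon_i=n\widetilde p_i-\sum_{j=0}^J\sqrt{\lambda^j/j!}\,Z_j(u_i).$$

Since $\sum_iw_i=0$, we have $na-a_J=\sum_iw_i\varepsilon_i$. By exchangeability, the matrix with entries $\mathbb E[1_{\mathcal A}\langle\varepsilon_i,\varepsilon_{i'}\rangle]$ has the form $\alpha I+\alpha'\mathbf 1\mathbf 1^\top$, where

$$\alpha=\tfrac12\mathbb E[1_{\mathcal A}\|\varepsilon_1-\varepsilon_2\|_\mu^2]\le2\,\mathbb E[1_{\mathcal A}\|\varepsilon_1\|_\mu^2].$$

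Centering eliminates the term $\alpha'\mathbf 1\mathbf 1^\top$, so the expectation in the lemma equals $\alpha$. ∎

## C LOWER BOUND IN THEOREM 2

Fix $j\ge2$, and let $\Pi_j$ be the componentwise orthogonal projection onto $\mathcal H_j$. For arbitrary matrices $y=(T_1,\dots,T_H,U)$ of the sizes in (1), define

$$\mathcal G_j(y)=\Big\{\Pi_j\sum_hT_h\nabla\psi_h+U\zeta:\ \psi_h\in\mathcal P_{j+1},\ \zeta\in\mathcal H_j^k\Big\}.$$

Let $P_y$ project onto the orthogonal complement of $\mathcal G_j(y)$ in $\mathcal V_j$.

### C.1 REDUCTION TO POLYNOMIAL POTENTIALS

**Lemma 6.** *Every readout with matrices $y$ satisfies $\Pi_j\widehat a\in\mathcal G_j(y)$.*

*Proof.* The affine branch projects to zero. It remains to show that $\Pi_j\nabla\phi\in\Pi_j\nabla\mathcal P_{j+1}$ for every $C^1$ potential. Polynomials are dense in $C^1(\mathcal D)$, and the space on the right is closed. By linearity it suffices to take $\phi=\|s\|^{2m}f$ with $f\in\mathcal H_i$.

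The components of $f^+=sf-\|s\|^2\nabla f/(d+2i-2)$ lie in $\mathcal H_{i+1}$, and

$$\nabla\phi=2m\|s\|^{2m-2}f^++\Big(1+\frac{2m}{d+2i-2}\Big)\|s\|^{2m}\nabla f.$$

Thus $\Pi_j\nabla\phi=0$ unless $i=j\pm1$. If $i=j+1$, the projection is a multiple of $\nabla f$. If $i=j-1$, it is a multiple of $f^+=\frac12\Pi_j\nabla(\|s\|^2f)$. ∎

### C.2 FIXED OUTPUT MATRICES

A uniform monomial of degree $j$ is squarefree with probability $1-O(1/d)$. The same holds for a product of $j$ independent uniformly chosen variables, and the two laws agree conditionally on being squarefree. Since $\gamma_j$ is $j$-Lipschitz, (2) gives

$$c_j(m)/N_j=\sum_{l=1}^m\gamma_j(l/d)+O(m/d).\tag{11}$$

**Lemma 7.** *Let $H\ge1$ and $\|W\|_F\le1$. Uniformly over deterministic $y$, $\mathbb E\|P_yY_j\|_\mu^2\ge\Phi_j-O(1/d)$.*

*Proof.* Let $E_m$ project onto the leading $m$ right singular directions of $W$. For $m>k$, its range contains a subspace $\mathcal F$ of dimension $m-k$ orthogonal to the columns of $U$. By Theorem 1, the projection of $\mathcal G_j(y)$ onto $\mathcal F\otimes\mathcal H_j$ has dimension at most $(m-k)D_j-c_j(m-k)$. Therefore

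$$\dim\big(\mathcal G_j(y)^\perp\cap(\mathcal F\otimes\mathcal H_j)\big)\ge c_j(m-k)-(m-k)(D_j-N_j).$$

The trace of a product of two orthogonal projectors is at least the dimension of their common range. With (11), this gives

$$\operatorname{tr}\big(P_y(E_m\otimes I)\big)/N_j\ge\sum_{l=1}^{m-k}\gamma_j(l/d)-O(m/d).$$

For $m\le k$ the trace is nonnegative. Substitute $W^\top W=\sum_m(\sigma_m^2-\sigma_{m+1}^2)E_m$, with $\sigma_{r+1}=0$, into (9). The main terms sum to $\Phi_j$. The errors sum to $O(1/d)$ because $\sum_mm(\sigma_m^2-\sigma_{m+1}^2)\le1$. ∎

### C.3 LEARNED OUTPUT MATRICES

The projector $P_y$ is discontinuous where ranks drop, so we cover the family of projectors directly.

**Lemma 8.** *For $H\ge1$ and $0<\epsilon<1$, the family $\{P_y\}$ contains an $\epsilon$-net in operator norm of size at most $\exp(Cd^2\log d)$, where $C=C(j,H,\epsilon)$.*

*Proof.* Let $N=rN_j$. In fixed bases, $\mathcal G_j(y)$ is the range of a matrix $M(y)$ with $N$ rows. Its entries are linear in the $Q\le(H+1)d^2$ coordinates of $y$. Put $\Psi(y)=(I+M(y)M(y)^\top)^{-1}$, so that $P_y=\lim_{t\to\infty}\Psi(ty)$.

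Each entry of $\Psi$ lies in $[-1,1]$ and is a ratio of polynomials of degree at most $2N$, with positive denominator. Comparing all entries with all multiples of $\epsilon/N$ in $[-2,2]$ amounts to taking the signs of $O(N^3/\epsilon)$ polynomials.

Any $m\ge Q$ real polynomials of degree at most $D$ in $Q$ variables have at most $(C_0Dm/Q)^Q$ sign patterns in $\{-,0,+\}$, for an absolute constant $C_0$ (Warren, 1968; Pollack & Roy, 1993). Since $N\le d^{j+1}$, our list has at most $\exp(Cd^2\log d)$ patterns, after padding it to length $Q$ if necessary.

Values of $\Psi$ with the same pattern are within $\epsilon$ in Frobenius norm. The closures of these classes cover $\{P_y\}$. Choose one projector from each closure that meets the family. ∎

**Lemma 9.** *For every $H\ge0$, $\inf_y\|P_yY_j\|_\mu^2\ge\Phi_j-o_P(1)$.*

*Proof.* If $H=0$, the infimum is the sum of the $r-k$ smallest eigenvalues of $\Sigma_j$, and (10) applies. Assume $H\ge1$.

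**Small leading singular value.** Suppose first that $\|W\|_F\le1$, $\sigma_1^2\le d^{-1/2}$, and $w_*^2:=\max_i\|w_i\|^2=o(1/(d\log^2d))$. The case $W=0$ is trivial. Define

$$\kappa=6d^{-3/2}+6w_*^2\log d,\qquad \mathcal B=\Big\{(u_i)_i:\Big\|\sum_i(w_i\otimes u_i)(w_i\otimes u_i)^\top\Big\|_{\rm op}\le\kappa\Big\}.$$

The summands are independent and positive semidefinite, with norm at most $w_*^2$. Their sum has expectation $W^\top W\otimes I/d$, of norm at most $d^{-3/2}$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives

$$\Pr[\mathcal B^c]\le d^2(ed^{-3/2}/\kappa)^{\kappa/w_*^2}\le d^2\,2^{-6\log d}\to0.$$

For two configurations in $\mathcal B$, expand $u_i^{\otimes j}-u_i'^{\otimes j}$ into $j$ telescoping terms. Since $j\ge2$, each term contains a factor $u_i$ or $u_i'$. After a permutation of tensor factors, its weighted sum over $i$ has the form $\sum_i(w_i\otimes u_i)\otimes\zeta_i$ or $\sum_i(w_i\otimes u_i')\otimes\zeta_i$, with $\|\zeta_i\|=\|u_i-u_i'\|$. The squared norm of this sum is at most $\kappa\sum_i\|\zeta_i\|^2$. By (8), the function $X_y=\|P_yY_j\|_\mu$ is therefore $2j\sqrt\kappa$-Lipschitz on $\mathcal B$.

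Extend its restriction to $\mathcal B$ to all of $(S^{d-1})^n$ with the same Lipschitz constant. On this product, an $\ell$-Lipschitz function deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-cd\epsilon^2/\ell^2)$. The constant $c$ is absolute, by tensorization of the logarithmic Sobolev inequality (Ledoux, 2001, Chapter 5).

Our assumptions give $d/\kappa\gg d^2\log d$. A union bound over the net of Lemma 8 yields an event $\mathcal B'\subset\mathcal B$, of probability tending to one, on which each $X_y$ in the net varies by at most $2\epsilon$. By (10), $\mathbb E\|Y_j\|_\mu^4$ is bounded, and we may also require $\|Y_j\|_\mu\le2$ on $\mathcal B'$. At every point of $\mathcal B'$, each net element $y'$ satisfies

$$\Phi_j-O(1/d)\le\mathbb EX_{y'}^2\le(X_{y'}+2\epsilon)^2+\big(\mathbb E\|Y_j\|_\mu^4\,\Pr[\mathcal B'^c]\big)^{1/2}.$$

For arbitrary $y$, some net element has $X_{y'}\le X_y+2\epsilon$. Thus $\inf_yX_y^2\ge\Phi_j-32\epsilon-o(1)$ on $\mathcal B'$. Since $\epsilon$ is arbitrary, this case is proved.

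**General spectrum.** Let $t=\lceil\sqrt d\rceil$, and let $E$ be the projector that deletes the first $\min\{t,r\}$ outputs. The bank $WE$ satisfies the preceding assumptions. Applying $E$ contracts distances and maps $\mathcal G_j(y)$ onto $\mathcal G_j(ET_1,\dots,ET_H,EU)$. The infimum for $W$ is therefore at least

$$\sum_{l>k+t}\gamma_j\!\left(\frac{l-k-t}d\right)\sigma_l^2-o_P(1)\ge\Phi_j-\frac{jt}d-o_P(1).$$

Here we used that $\gamma_j$ is $j$-Lipschitz and $\gamma_j(0)=0$. ∎

### C.4 SUMMATION OVER DEGREES

Lemmas 6 and 9 and orthogonality give

$$\inf_{\widehat a}\|n\widehat a-a_J\|_\mu^2\ge\sum_{j=2}^J\frac{\lambda^j}{j!}\Phi_j-o_P(1)\ge\Phi-\tau_J-o_P(1).$$

By Lemma 5 and Markov's inequality, $\|na-a_J\|_\mu\le\tau_J^{1/4}$ with probability at least $1-2\tau_J^{1/2}-o(1)$. Apply the triangle inequality, let $d\to\infty$, and then let $J\to\infty$. Since $\Phi\le e^\lambda$, we obtain

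$$n^2\mathcal E^\star_{H,k}\ge\Phi-o_P(1).\tag{12}$$

## D UPPER BOUND AND PROOF OF THEOREM 3

**Output matrices.** Fix $J\ge2$, $0<\delta<1$, and a positive integer $M$. Let $U$ select the first $k$ outputs, and set

$$t_l=e^{-l/d},\qquad T_h=[\operatorname{diag}(t_1^{M+h},\dots,t_r^{M+h}),0].$$

These matrices have full row rank and condition number at most $e^{M+H}$.

**One monomial.** For $S\subset\{1,\dots,d\}$ with $|S|=j$, write $s^S=\prod_{i\in S}s_i$. These monomials are harmonic and mutually orthogonal, and they have equal norms. For $k<l\le r$, call $e_ls^S$ *admissible* if:

- fewer than $H$ elements of $S$ lie strictly between $k$ and $l$, and
- $|i-l|\ge\delta d$ for every $i\in S$.

For an admissible monomial, define coefficients $b_h$ by

$$\pi(t)=\Big(\frac t{t_l}\Big)^{M+1}\prod_{i\in S,\ k<i<l}\frac{t-t_i}{t_l-t_i}=\sum_{h=1}^Hb_ht^{M+h}.$$

The potentials $\phi_h=b_hs_ls^S$ produce

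$$\sum_hT_h\nabla\phi_h=e_ls^S+\sum_{i\in S,\ i\le r}\pi(t_i)\,e_is^{(S\cup\{l\})\setminus\{i\}}.\tag{13}$$

The terms with $k<i<l$ vanish, and those with $i\le k$ lie in the correction subspace. Since $|t_l-t_i|\ge\delta/e$ in each denominator, the terms with $i>l$ satisfy

$$|\pi(t_i)|\le e^{-M\delta}(e/\delta)^H=:\eta_M.$$

Also $|b_h|\le e^{M+1}(2e/\delta)^H$.

**One degree.** Extend this assignment linearly to the span of the admissible monomials. Group the maps $e_ls^S$ with $l\notin S$ according to the set $S\cup\{l\}$. Each group has at most $j+1$ members, and (13) stays within a group. The linear map from the target to the error in outputs $k+1,\dots,r$ is thus block diagonal, with norm at most $(j+1)\eta_M$. Likewise, the map from the target to each branch has norm at most $(j+1)e^{M+1}(2e/\delta)^H$.

Apply the assignment to the projection of $Y_j$ onto the admissible span. The count used for (11) shows that output $l$ has at least

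$$N_j\big(1-\gamma_j((l-k)/d)-2j\delta-O(1/d)\big)$$

admissible monomials. By (9), the total error $\Delta_j\in\mathcal V_j$ in the uncorrected outputs satisfies

$$\big(\mathbb E\|\Delta_j\|_\mu^2\big)^{1/2}\le\big(\Phi_j+2j\delta+o(1)\big)^{1/2}+(j+1)\eta_M.\tag{14}$$

For $H=0$ there are no admissible monomials, and (14) follows directly from (9).

**The complete readout.** Sum the constructions for $2\le j\le J$ with coefficients $\sqrt{\lambda^j/j!}\,/n$. The affine branch supplies $\sqrt\lambda\,Y_1/n$. Choose the polynomial correction $z$ so that the first $k$ outputs equal those of $a_J/n$. Convexification, as in Section 3.1, makes this a readout of the form (1).

Let $\mathcal L=n^2\|\widehat a-a\|_\mu^2$. Given $\eta>0$, choose $J$, then $\delta$, then $M$, depending only on $\eta,\lambda,H$. The errors $\Delta_j$ are orthogonal, so (14) and Lemma 5 give

$$\mathbb E[1_{\mathcal A}\mathcal L]\le\Phi+\eta\tag{15}$$

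for all large $d$.

The negative part of $n^2\mathcal E^\star_{H,k}-\Phi$ is bounded by $e^\lambda$ and tends to zero in probability by (12). Since $n^2\mathcal E^\star_{H,k}\le\mathcal L$ and $\eta$ is arbitrary, (15) implies

$$\mathbb E\big[1_{\mathcal A}\,|n^2\mathcal E^\star_{H,k}-\Phi|\big]\to0.$$

This proves Theorem 2.

**Bounded conditioning.** The nonnegative variable $1_{\mathcal A}(\mathcal L-n^2\mathcal E^\star_{H,k})$ has expectation at most $\eta+o(1)$. Take $\eta=\epsilon^2/4$. By Markov's inequality, this variable exceeds $\epsilon/2$ with probability at most $\epsilon/2+o(1)$.

With probability tending to one, $\|R\|_F^2\ge1/2$ and $\|Y_j\|_\mu\le2$ for $2\le j\le J$. The bounds above on degrees, condition numbers, and branch maps depend only on $J,\delta,M,H$. This proves Theorem 3(i).

**Cyclic shifts.** Suppose the spectrum is flat and $k=0$, and let $T_h$ be the cyclic shifts. By Theorem 1, the subspace $\mathcal V_j\cap\sum_hT_h\nabla\mathcal P_{j+1}$ has codimension at most $c_j(d)$ in $\mathcal V_j$. By (9) and (11), the expected squared distance from $Y_j$ to this subspace is at most

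$$\sigma_1^2\,c_j(d)/N_j=\Phi_j+o(1),$$

because $\sum_l(\sigma_1^2-\sigma_l^2)=d\sigma_1^2-1\to0$. Using these projections in place of the construction above gives (15) with fixed cyclic shifts. The lower bound (12) applies to this subclass, so the same argument proves Theorem 3(ii). ∎
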